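# The Approximation Threshold of Query Rewriting in a Changing Ad Market

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine fixes at most $K$ rewrites for each query, and an optimal allocator then assigns budgeted ads, reached through those rewrites, to impressions. We study this problem when the impressions are listed explicitly, each has one ad slot, and the benefit of an ad may differ between impressions. We show that the approximation threshold is

$$\gamma=\mathsf E\min\Big(1,\ \sum_{j=1}^{P_0}\frac1{1+P_j}\Big)\approx 0.4846,$$

where $P_0,P_1,\dots$ are independent Poisson variables of mean one. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm attains $\gamma-\varepsilon$, and attaining $\gamma+\varepsilon$ is NP-hard. The algorithm also respects caps on the reuse of rewrites, if the caps exceed a constant depending on $\varepsilon$. A second algorithm attains $\gamma-\varepsilon$ with any number of slots, provided the allocator is fractional and each ad is eligible in at most one traffic segment of each query.

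**Keywords:** Query rewriting, Budgeted allocation, Hardness of approximation, Poisson processes

## 1. INTRODUCTION

In keyword advertising, a query reaches ads through a short list of related keywords, called its rewrites. Malekian, Chang, Kumar, and Wang [11] posed the choice of these lists as an optimization problem on a graph of queries, rewrites, and ads. In their weighted version, ads have budgets, and a table of rewrites is worth whatever an optimal allocator can earn from it.

**A fixed table in a changing market.** The first reason given in [11] for using rewrites is that advertisers switch ads on and off during the day, faster than an index can conveniently follow. One table must therefore serve many states of the market. The formal model of [11], however, gives each query–ad pair a single benefit. We let the benefit depend on the impression, so that it can reflect the time, the user, and whether the ad is on. We ask how well the table can then be chosen in polynomial time.

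**Our contributions.** We answer this question for the *log version*, in which the input lists the impressions and each has one slot.

(1) For every $K$, a randomized algorithm earns an expected $\gamma-\varepsilon$ fraction of the optimum, where $\gamma\approx0.4846$ (Theorem 5). Caps on the number of queries that use a rewrite may be absent, or at least a constant of order $\varepsilon^{-3}$.

(2) With $K$ part of the input, a ratio of $\gamma+\varepsilon$ is NP-hard (Theorem 9). This holds with unit budgets, benefits in $\{0,1\}$, no caps, and a constant number of queries.

We also treat a *segment version*, with any number of slots, monetary budgets, no caps, and a fractional allocator. It requires each ad to be eligible in at most one traffic segment of each query. Its threshold is again $\gamma$. If no query can consume more than a $1/B$ fraction of a budget, for an integer $B$, the threshold becomes an explicit constant $\gamma_B$ that tends to $1-1/e$ (Theorem 12).

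For comparison, nested greedy algorithms give $1-e^{-(1-1/e)}\approx0.4685$ for budgeted rewriting with fixed payments [1], and the hardness inherited from maximum coverage is $1-1/e\approx0.632$ [7]. In a changing market, neither is the right answer.

### 1.1 Why this constant?

Suppose rewrites are sampled from a fractional solution. An ad receives a Poisson number of offers. Each offer shares its impression with a Poisson number $P$ of rivals, so its fair part is $1/(1+P)$. If these parts are independent, the ad collects $\gamma$ in expectation. Our reduction builds instances on which nothing better can be found.

The difficulty for the algorithm is that offers from the same query can meet the same rivals. Their parts are then correlated, and the calculation gives only $0.4762$. We recover the difference by an exchange. A rewrite that displaces an ad comes from a solution of its own, and that solution may place the displaced ad at another impression. A lifted linear program records this information, and we show that the exchange gains more than the correlation loses.

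**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm and Section 5 the matching hardness. Section 6 concludes. The Appendix treats the segment version.

## 2. RELATED WORK

**Query rewriting.** For the weighted version, Malekian et al. [11] state ratios of $1/4$ with an integral allocator and $1/2$ with a fractional one. Their charging argument uses diminishing returns, which the allocator's value need not have (Section 3). We do not rely on it, and Theorem 9 shows that $1/2$ is NP-hard to attain in a changing market.

Alaei, Makhdoumi, and Malekian [1] obtain $1-e^{-(1-1/e)}$ for revenue with query rewriting. The same expression arises in separable assignment when a single bin can be solved within $1-1/e$ [4]. Our warmup is the configuration rounding of Fleischer et al. [8]. Related design problems with non-submodular objectives appear in [5, 6].

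**Rounding and hardness.** The closest rounding result is the optimal monotone contention resolution scheme of Bruggmann and Zenklusen [3] for bipartite matchings, whose constant is $0.4762$. The equal-sharing estimate at the start of Lemma 3 adapts their idea. Better non-monotone schemes exist for independently sampled edges [13], but here a single rewrite opens many edges at once. Our relaxation is of Sherali–Adams type [15]. Realizing locally consistent marginals on a covering tree is a standard device in graphical models.

Our reduction follows the pattern of Feige [7] and of the Poisson thresholds for concave coverage of Barman, Fawzi, and Fermé [2]. Its gadget differs because it must bound a matching. Lemma 7 is a simple form of fortification [12].

## 3. FORMULATION

There are queries $Q$, rewrites $W$, and ads $A$. Query $q$ may use the rewrites $\Gamma(q)$. Rewrite $w$ reaches the ads $\Gamma(w)$, and a set of rewrites reaches the union of their ads. A *table* $S$ selects $S_q\subseteq\Gamma(q)$ with $|S_q|\le K$ for each $q$. It uses each $w$ for at most $D(w)$ queries, where $D(w)$ is an integer or $\infty$.

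**Log version.** The input lists a set $I$ of impressions, partitioned into nonempty sets $I_q$ by query. Showing ad $a$ at impression $i$ earns $\beta_i(a)\ge0$; an ad that is off has benefit zero. The allocator gives each $i\in I_q$ at most one ad of $\Gamma(S_q)$, and shows each ad $a$ at most $L(a)$ times, where $L(a)$ is an integer. Let $V(S)$ be the largest benefit it can earn, and let $\mathrm{OPT}=\max_SV(S)$.

The function $V$ is not submodular. Take queries $q,q'$ with one impression each, ads $a,b$ with unit budgets and benefits, and rewrites $w_a,w_b$ reaching one ad each. Adding $(q',w_a)$ to $\{(q,w_a)\}$ gains nothing. Adding it to $\{(q,w_a),(q,w_b)\}$ gains one.

**Notation.** We write $P(y)$ for a Poisson variable of mean $y$, and $\xi$ for a variable distributed as $1/(1+P(1))$. Different occurrences are independent. Let $C_y$ be the sum of $P(y)$ independent copies of $\xi$. For an integer $B\ge1$, put

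$$\gamma_B=\tfrac1B\,\mathsf E\min(B,C_B),\qquad \gamma=\gamma_1 .$$

Since $\mathsf E\xi=1-1/e$, the law of large numbers gives $\gamma_B\to1-1/e$. We often use the following identity for $U,X\ge0$:

$$\min(B,U+X)=\min(B,U)+\min\big((B-U)^+,X\big).\tag{1}$$

**Background.** For a Poisson process $\Pi$ with finite intensity $\nu$ and a function $f\ge0$, the *Mecke formula* [9] states that

$$\mathsf E\sum_{c\in\Pi}f(c,\Pi-c)=\int\mathsf E f(c,\Pi)\,d\nu(c).$$

The analogous formula holds for ordered pairs of distinct points. Conditioned on having no point in a set, $\Pi$ is a Poisson process on the complement.

**LEMMA 1.** *If $0\le y\le B$, then $\mathsf E\min(B,C_y)\ge\gamma_By$.*

PROOF. The derivative of the left side is $\mathsf E\min((B-C_y)^+,\xi)$, which is non-increasing in $y$. So the left side is concave, and equality holds at $0$ and $B$. □

## 4. ALGORITHMS FOR THE LOG VERSION

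Fix $0<\varepsilon<1/10$ and assume $D(w)\ge\varepsilon^{-3}$ for all $w$. We replace each ad by $\min(L(a),|I|)$ clones, so that all budgets equal one.

### 4.1 Warmup: Few rewrites

**LEMMA 2.** *If $K<\varepsilon^{-3}$, a table of expected value at least $(1-1/e-2\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

PROOF. For each query $q$, introduce a probability distribution $p_{qT}$ on the polynomially many sets $T\subseteq\Gamma(q)$ of size at most $K$. For each $T$, introduce a fractional matching between $I_q$ and $\Gamma(T)$, scaled by $p_{qT}$. Require total mass at most one at each ad, and $\sum_q\sum_{T\ni w}p_{qT}\le(1-\varepsilon)D(w)$. The maximum benefit of this linear program is at least $(1-\varepsilon)\mathrm{OPT}$.

Each query independently samples a set and an integral matching with these marginals. Each ad keeps its best impression. If the ad has mass $y$ on impressions of benefit above $\lambda$, it obtains such an impression with probability at least $1-e^{-y}\ge(1-1/e)y$. Integrating over $\lambda$ gives a $1-1/e$ fraction of the program's value.

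Finally, delete each rewrite that exceeds its cap. Given the choice of one query, each of its rewrites is deleted with probability at most $1/(\varepsilon^2D(w))\le\varepsilon$, by Chebyshev's inequality. This loses at most an $\varepsilon$ fraction of the program's value. □

### 4.2 The general case

Now let $K\ge\varepsilon^{-3}$.

**The relaxation.** Fix a query $q$. A *placement* is a triple $p=(w,i,a)$ with $w\in\Gamma(q)$, $i\in I_q$, and $a\in\Gamma(w)$. Its benefit is $\beta_i(a)$. A table and an allocation determine the following variables for $q$:

- the indicator $\chi_w$ of $w\in S_q$;
- the *state* of each $i\in I_q$, which is the placement that serves it, or $\emptyset$;
- the state of each ad, which is the placement of $q$ that uses it, or $\emptyset$.

We add a dummy rewrite $0$ with $\chi_0=1$. A placement is *owned* by its rewrite. The empty state of an impression is owned by $0$, and the empty state of an ad has no owner.

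For each $w\in\Gamma(q)\cup\{0\}$, $i\in I_q$, and $a\in A$, the program contains a probability distribution $\mu_{wia}$ on $(\chi_w,\text{state of }i,\text{state of }a)$. It is supported on outcomes satisfying two conditions:

- If $w=0$, or $w$ owns one of the two states, then $\chi_w=1$.
- If either state is a placement involving both $i$ and $a$, then the two states are equal.

Any two distributions of the same query must have the same joint marginal on their common variables.

Write $x_{qw}=\Pr[\chi_w=1]$. Write $y_p$ for the probability that $p$ is the state of its impression, or equivalently of its ad. The remaining constraints, for real rewrites $w$, are

$$\sum_wx_{qw}\le(1-\varepsilon)K,\qquad\sum_qx_{qw}\le(1-\varepsilon)D(w),\qquad\sum_{p\text{ uses }a}y_p\le1 .$$

The last sum ranges over all queries. We maximize the total benefit of the placements, weighted by $y_p$. The program has polynomial size. Mixing an optimal solution with the empty solution shows that its value satisfies $\mathrm{LP}\ge(1-\varepsilon)\mathrm{OPT}$.

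> **Algorithm POISSON-TABLE**
>
> Solve the relaxation.
>
> For each $q$ and $w\in\Gamma(q)$, independently create $P(x_{qw})$ tokens marked $(q,w)$.
>
> Simultaneously delete all tokens of each query with more than $K$ tokens, and all tokens of each rewrite $w$ with more than $D(w)$ tokens.
>
> Return the pairs $(q,w)$ that still have a token.

The output is feasible. To bound its value, we construct a fractional allocation. This construction is used only in the analysis, and it ignores deletions until the last step.

**A configuration for each token.** Fix $q$, and add $P(1)$ tokens of the dummy rewrite. Let $\mathcal T$ be the universal cover of the complete bipartite graph on $I_q$ and $A$. This is the tree in which each impression node has one neighbor labeled by each ad, and each ad node has one neighbor labeled by each impression.

For a rewrite $w$ with $x_{qw}>0$, the pair distributions $\mu_{wia}(\cdot\mid\chi_w=1)$ agree on their single-node marginals. They therefore define a Markov random field of states on $\mathcal T$: sample a root, and then sample each node conditionally on its parent. Its law is invariant under label-preserving automorphisms of $\mathcal T$.

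Give each token of $w$ an independent sample of this field. In the sample, a node whose state is a placement has a *partner*, namely the neighbor named by that placement, and the partner has the same state. A token *claims* a node if its rewrite owns the node's state in its sample.

The tokens, together with their samples, form a Poisson process. Let $\nu$ be its intensity. For an ad node $a$, any neighbor $t$ of $a$, and any placement $p$ at $a$,

$$\nu(\text{claims }a\text{, with state }p)=y_p,\qquad\nu(\text{claims }t)=1,\tag{2}$$

$$\nu(\text{claims }t\text{, and has state }p\text{ at }a)=y_p.\tag{3}$$

To see (3), note that ownership forces $\chi_w=1$. The left side is therefore $\sum_w\Pr[w\text{ owns the state of }t,\text{ and }a\text{ has state }p]$. The pair marginal does not depend on $w$, and every state of $t$ has exactly one owner, so the sum is $y_p$. The identities in (2) follow in the same way.

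**The flow rule.** Each impression node $s$ sends at most one unit of flow to its neighbors.

*Sharing.* If $k\ge1$ tokens claim $s$, each of them sends $1/k$ to its partner of $s$, if it has one.

*Exchange.* Say that a token $c$ *requests* $s$ if the following conditions hold:

- In the sample of $c$, the node $s$ has a partner $a$.
- Some other token claims $a$.
- The token $c$ claims the impression node used by the best of these other claims on $a$.

Here best means of largest benefit, with ties broken by a fixed order on impressions. If no token claims $s$ and $m\ge1$ tokens request it, each of them sends $1/m$ to its partner of $s$.

**The flow into one ad.** Fix an ad $a$, a level $\lambda\ge0$, and one node labeled $a$ in the tree of each query. Call a placement at $a$ *high* if its benefit exceeds $\lambda$. Let $y_q$ be the sum of $y_p$ over the high placements of $q$ at $a$, so that $y=\sum_qy_q\le1$.

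An *offer* is a token that claims the fixed node with a high placement. If $q$ has an offer, let $X_q$ be the flow entering the node along edges of benefit above $\lambda$. Otherwise let $X_q=0$. The variables $X_q$ are independent, and $\Pr[X_q=0]\ge e^{-y_q}$.

**LEMMA 3.** *Let $Y_q=P(y_q)\,\xi$. For $0\le\theta\le1$,*

$$\mathsf E\min(\theta,X_q)\ \ge\ \mathsf E\min(\theta,Y_q)+\mathbf 1[\theta=1]\cdot\tfrac13\,y_q^2\,e^{-2-y_q}.$$

PROOF. For a high placement $p$, let $t_p$ be the corresponding neighbor of $a$. Let $\eta_p$ be the $\nu$-mass of offers that claim $t_p$, and put $\eta=\sum_py_p\eta_p$, summing over high placements.

*Sharing.* For an offer with placement $p$, let $k$ count the other tokens that claim $t_p$, and let $b$ count the other offers. Then

$$\min(\theta,X_q)\ \ge\ \sum_{\text{offers}}\min\Big(\frac1{1+k},\frac\theta{1+b}\Big).\tag{4}$$

By the Mecke formula and (2), the expectation of the right side is

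$$\sum_py_p\int_0^1\Pr\Big[\frac1{1+k}>u,\ \frac\theta{1+b}>u\Big]\,du .$$

Here $k$ and $b$ are Poisson with means $1$ and $y_q$. They share a Poisson summand of mean $\eta_p$, and are independent given that summand. Both events have conditional probabilities that decrease with it. Their joint probability is therefore at least the product of their probabilities.

Substituting the products gives

$$y_q\,\mathsf E\min\Big(\xi,\frac{\theta}{1+P(y_q)}\Big)=\mathsf E\min(\theta,Y_q).$$

This proves the lemma for $\theta<1$. For $\theta=1$ and $1/2<u<1$, the joint probability is $e^{-1-y_q+\eta_p}\ge e^{-1-y_q}(1+\eta_p)$. So the expectation of the right side of (4) exceeds $\mathsf E\min(1,Y_q)$ by at least

$$\tfrac12e^{-1-y_q}\eta.\tag{5}$$

*Exchange.* Let $\theta=1$. Consider ordered pairs $(c,c')$ in which $c$ is an offer with some placement $p$, while $c'$ claims $t_p$ and has some high state $p'$ at $a$. By (2) and (3), these pairs have $\nu\times\nu$-mass $y_q^2$.

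The pairs in which $c'$ owns $p'$ have mass $\eta$. For fixed $c$ and $p'$, the mass of possible $c'$ is $y_{p'}$, so the pairs in which $c$ claims $t_{p'}$ also have mass $\eta$. Call the remaining pairs *good*. Their mass is at least $y_q^2-2\eta$.

Add a good pair to the process, as in the Mecke formula, and put $s=t_{p'}$. Let $\mathcal E$ be the event that none of the remaining tokens is an offer, claims $t_p$, or claims $s$. By (2), $\Pr[\mathcal E]\ge e^{-2-y_q}$.

On $\mathcal E$, the token $c$ is the only offer, and it shares $t_p$ with $c'$ alone. The right side of (4) is then $1/2$. No token claims $s$. The claim of $c$ is the best claim on $a$, so $c'$ requests $s$. Let $M$ count the requests for $s$ by tokens other than $c,c'$. There are at most $2+M$ requests in all, so

$$\min(1,X_q)\ge\frac12+\frac1{2+M}.$$

We claim that $\mathsf E[M\mid\mathcal E]\le1$. Apply the Mecke formula to the conditioned process. Once all other tokens are fixed, each neighbor $a'$ of $s$ has at most one best claim, at an impression node $t(a')$. An additional token requests $s$ only if it has some placement $r$ on an edge $(s,a')$ and claims $t(a')$. By (3), this has mass at most $y_r$. The placements $r$ at $s$ have total mass at most one, which proves the claim. Jensen's inequality now gives $\mathsf E[1/(2+M)\mid\mathcal E]\ge1/3$.

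In any outcome, at most one good pair satisfies its event $\mathcal E$. Thus the expected slack in (4) is at least

$$\tfrac13e^{-2-y_q}(y_q^2-2\eta).$$

Adding (5) and using $1/2\ge2/(3e)$ completes the proof. □

The next lemma shows that this gain pays for the correlation between offers of one query.

**LEMMA 4.** $\mathsf E\min(1,\sum_qX_q)\ge\gamma y$.

PROOF. Assume $y>0$ and put $\rho=\sum_qy_q^2$. Replace the variables $X_q$ by independent variables $Y_q$, one at a time. When $q$ is replaced, the sum of the other terms is zero with probability at least $e^{-(y-y_q)}$. By (1) and Lemma 3,

$$\mathsf E\min\Big(1,\sum_qX_q\Big)\ \ge\ \mathsf E\min\Big(1,\sum_qY_q\Big)+\frac{e^{-y}\rho}{3e^2}.\tag{6}$$

We can generate $\sum_qY_q$ as follows. Draw $n=P(y)$ points, and assign each independently to query $q$ with probability $y_q/y$. Each point contributes the copy of $\xi$ belonging to its query. If the queries are distinct, the sum has the same law as $C_y$ given $n$ terms. Given $n$, a repetition occurs with probability at most $\binom n2\rho/y^2$. Let $\delta_n$ bound the resulting decrease in $\mathsf E\min(1,\cdot)$.

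Since $\xi$ is either $1$ or at most $1/2$, independent copies $\xi,\xi'$ satisfy

$$\mathsf E(1-2\xi)^+=\frac3e-1,\qquad\mathsf E(1-\xi-\xi')^+=\Big(1-\frac1e\Big)\Big(\frac3e-1\Big).$$

So we may take $\delta_2=(3-e)/e^2<0.039$. For $n\ge3$ and arbitrarily dependent copies $\xi_1,\dots,\xi_n$, convexity gives

$$\mathsf E\Big(1-\sum_j\xi_j\Big)^+\le\mathsf E(1-n\xi)^+\le\mathsf E(1-3\xi)^+=\frac{11}{2e}-2<0.024 .$$

So we may take $\delta_n=0.024$. Since $y\le1$,

$$\mathsf E\min(1,C_y)-\mathsf E\min\Big(1,\sum_qY_q\Big)\le\frac{e^{-y}\rho}2\sum_{n\ge2}\frac{\delta_n}{(n-2)!}\le0.041\,e^{-y}\rho .$$

As $1/(3e^2)>0.045$, the left side of (6) is at least $\mathsf E\min(1,C_y)$. Now apply Lemma 1. □

**THEOREM 5.** *Fix $0<\varepsilon<1/10$. For the log version with any $K$ and with all $D(w)\ge\varepsilon^{-3}$, a randomized polynomial-time algorithm returns a feasible table $S$ with $\mathsf EV(S)\ge(\gamma-3\varepsilon)\mathrm{OPT}$.*

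PROOF. Lemma 2 handles $K<\varepsilon^{-3}$. Otherwise run POISSON-TABLE and condition on all token counts, which determine $S$.

For $i\in I_q$ and $a\in\Gamma(S_q)$, let $f_{ia}$ be the conditional expected flow on a tree edge labeled $(i,a)$. By invariance, the choice of edge does not matter. For other pairs let $f_{ia}=0$. Looking at one node labeled $i$ shows that $\sum_af_{ia}\le1$.

Let each ad keep its most valuable unit of flow. The result is a fractional bipartite matching, so

$$V(S)\ge\sum_a\int_0^\infty\min\Big(1,\sum_{i:\beta_i(a)>\lambda}f_{ia}\Big)d\lambda .$$

Fix $a$ and $\lambda$. By Jensen's inequality, the expected integrand is at least $\mathsf E\min(1,\sum_q\mathbf 1[a\in\Gamma(S_q)]X_q)$. If no offer is deleted, the indicators can be dropped.

Given a token, the other real tokens of its query form a Poisson count of mean at most $(1-\varepsilon)K$. By Chebyshev's inequality, this count reaches $K$ with probability at most $1/(\varepsilon^2K)\le\varepsilon$. The same bound holds for the cap of its rewrite. The expected number of deleted offers is therefore at most $2\varepsilon y$.

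By Lemma 4, the expected integrand is at least $(\gamma-2\varepsilon)y$. Integrating and summing gives $\mathsf EV(S)\ge(\gamma-2\varepsilon)\mathrm{LP}\ge(\gamma-3\varepsilon)\mathrm{OPT}$. □

## 5. HARDNESS

We prove hardness with all budgets equal to an arbitrary fixed integer $B$. The case $B=1$ matches Theorem 5, and the Appendix uses the general case.

A *Label Cover* instance is a bipartite multigraph on $U\cup R$, with a map $\pi_h:\Sigma\to[\ell]$ for each edge $h$. A labeling $\alpha$ satisfies $h=(u,v)$ if $\pi_h(\alpha(u))=\alpha(v)$.

**THEOREM 6** ([7, 14]). *For every $\delta>0$ there are constant-size alphabets $\Sigma$ and $[\ell]$ for which the following is NP-hard on biregular instances: distinguish those in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction.*

**LEMMA 7.** *For every fixed $r$, Theorem 6 holds with the same $\ell$ and the following additional property. For $f:U\to\mathbb R$, let $\bar f(v)$ be the average of $f$ over the left ends of the edges at $v$. Then $\mathrm{Var}\,\bar f\le\mathrm{Var}f/r$, under the uniform distributions.*

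PROOF. Replace $U$ by $U^r$ and $\Sigma$ by $\Sigma^r$. For every tuple $\mathbf u$, coordinate $j$, and edge $h=(u_j,v)$, join $\mathbf u$ to $v$. The new edge applies $\pi_h$ to the $j$th label. Biregularity and completeness are preserved.

Given a new labeling, label an old vertex $u$ by putting it in a random coordinate of an otherwise random tuple and reading that coordinate's label. The expected fraction of satisfied edges is unchanged, so soundness is preserved.

Finally, let $f_j=\mathsf E[f\mid u_j]$. The centered functions $f_j$ are projections of $f$ onto mutually orthogonal subspaces, so $\sum_j\mathrm{Var}f_j\le\mathrm{Var}f$. Jensen's inequality gives $\mathrm{Var}\,\bar f\le\frac1r\sum_j\mathrm{Var}f_j$. □

### 5.1 The gadget

Fix $k\ge2$, and let the queries be $[n]$ with $n=kB$. A *type* is a sequence $g=(g_1,\dots,g_\ell)$ of $B$-element subsets of $[n]$.

A *pattern* for query $q$ specifies, for each $j\in[\ell]$, a $B$-element set $b_j\subseteq[n]\setminus\{q\}$, an element $s_j\in b_j$, and an index $m_j\in[k]$. The pattern has $k$ *members*. Member $m$ is the type with

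$$g_j=\begin{cases}(b_j\setminus\{s_j\})\cup\{q\}&\text{if }m_j=m,\\ b_j&\text{otherwise.}\end{cases}$$

Since $1/k=B/n$, each member of a uniformly random pattern is a uniformly random type. Every type therefore occurs in the same number of pairs (pattern, member index), and this number does not depend on $q$. Create that many ads of each type, all with budget $B$. Call this set of ads $\Omega$.

For each $q$, fix a type-preserving bijection between its pairs and $\Omega$. Create one impression of $q$ for each pattern. It has benefit one for the $k$ ads assigned to its members, and zero for all other ads. In total there are $n|\Omega|/k=B|\Omega|$ impressions. An impression is *served* if it earns one.

Let $\Omega_{qj}$ be the set of ads whose type has $q\in g_j$.

**LEMMA 8.** *Suppose each query $q$ reaches exactly $\bigcup_{j\in J_q}\Omega_{qj}$, where $J_q\subseteq[\ell]$.*

*(a) If the sets $J_q$ have a common element, all impressions can be served.*

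*(b) There is a coordinatewise non-decreasing function $\Phi:\mathbb Z_{\ge0}^n\to[0,1]$ with the following properties. If the sets $J_q$ are pairwise disjoint, with sizes $N_q$, then at most a $\Phi(N)$ fraction of the impressions can be served. If the $N_q$ are independent copies of $P(1)$, then $\mathsf E\Phi(N)\le\gamma_B+(2B+3)/k$.*

PROOF. (a) Let $j$ be a common element, and serve each impression by its member $m_j$. An ad of type $g$ is then used once by each of the $B$ queries in $g_j$.

(b) An impression of $q$ reaches precisely its members $m_j$ with $j\in J_q$. Let it put a load of $1/N_q$ on member $m_j$ for each such $j$. An ad of type $g$ then has total load

$$\sum_q\sum_{j\in J_q}\mathbf 1[q\in g_j]/N_q .$$

Call an impression of $q$ *regular* if two conditions hold:

- The indices $m_j$ with $j\in J_q$ are distinct.
- There are no $q'\ne q$ and $j'\in J_{q'}$ such that $s_{j'}=q'$ and $m_{j'}$ is one of these indices.

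All members reached by a regular impression have the same total load, namely

$$\frac1{N_q}+\sum_{q'\ne q}\sum_{j\in J_{q'}}\frac{\mathbf 1[q'\in b_j]}{N_{q'}} .$$

By disjointness and a union bound, the fraction of impressions of $q$ that are irregular is at most

$$\iota_q=\frac{N_q}k\Big(N_q+\frac1{n-1}\sum_{q'\ne q}N_{q'}\Big).$$

Call an ad *light* if its load is below $B$. A regular impression that can be served by a light ad puts its whole unit of load on light ads. The number of these impressions is thus at most the total load of the light ads. Every other ad serves at most $B$ impressions. So at most $\sum_{a\in\Omega}\min(B,\text{load of }a)$ regular impressions are served.

For a random ad, the indicators in its load are independent, because the sets $J_q$ are disjoint. With $0/0=0$, we may therefore take

$$\Phi(N)=\min\Big\{1,\ \frac1B\,\mathsf E\min\Big(B,\sum_q\frac{\mathrm{Bin}(N_q,1/k)}{N_q}\Big)+\frac1n\sum_q\iota_q\Big\}.$$

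The mean of $N_q+1$ independent trials is the average of its leave-one-out means. Jensen's inequality then shows that $\Phi$ is non-decreasing; the step from $N_q=0$ is immediate.

Now let the $N_q$ be independent copies of $P(1)$. Then $\mathsf E\iota_q=3/k$. Each ratio has the law of $H/(H+H')$, with $H=P(1/k)$ and $H'=P(1-1/k)$. It can be coupled to equal $C_{1/k}$ unless $H\ge2$, or $H=1$ and an additional $P(1/k)$ is positive. These exceptions have probability at most $2/k^2$. The sum of the $n$ ratios is thus within $2B/k$ of $C_B$ in total variation. □

### 5.2 The reduction

**THEOREM 9.** *For every integer $B\ge1$ and every $\varepsilon>0$, it is NP-hard to distinguish instances of the log version with $\mathrm{OPT}=|I|$ from those with $\mathrm{OPT}\le(\gamma_B+\varepsilon)|I|$, where $K$ is part of the input. This holds with a constant number of queries, benefits in $\{0,1\}$, and all budgets equal to $B$. Moreover, each rewrite is adjacent to one query, and each ad has positive benefit at exactly one impression of each query.*

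PROOF. Start with an instance from Lemma 7. For every $v\in R$ and every array $(h_{qj})_{q\in[n],j\in[\ell]}$ of edges at $v$, create a copy of the gadget. The copies share the $n$ queries, but have their own ads and impressions. Benefits between different copies are zero.

The rewrites of $q$ are the triples $(q,u,\alpha)$ with $u\in U$ and $\alpha\in\Sigma$. In each copy, this rewrite reaches $\Omega_{qj}$ whenever $h_{qj}$ has left end $u$ and $\pi_{h_{qj}}(\alpha)=j$. Set $K=|U|$. The instance has polynomial size, and every $v$ has the same number of copies.

*Completeness.* Given a labeling $\alpha$ that satisfies all edges, select all rewrites $(q,u,\alpha(u))$. In every copy belonging to $v$, the label $\alpha(v)$ lies in all the sets $J_q$. Lemma 8(a) gives $\mathrm{OPT}=|I|$.

*Soundness.* Suppose that every labeling satisfies at most a $\delta$ fraction of the edges, and fix a table. Let $\Lambda_q(u)$ be the set of labels that $q$ selects at $u$. Its average size over $u$ is at most one.

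In a random copy belonging to $v$, the events $j\in J_q$ are independent over all pairs $(q,j)$. Their probabilities are

$$\omega_{qj}(v)=\Pr_{h=(u,v)}\big[j\in\pi_h(\Lambda_q(u))\big].$$

We show that, for most $v$, these probabilities are small and have sum at most about one for each $q$.

Fix $q$. Label $v$ by a maximizer of $\omega_{qj}(v)$, and label $u$ by a random element of $\Lambda_q(u)$ when this set is nonempty. At most a $\sqrt\delta$ fraction of the edges have $|\Lambda_q(u)|>1/\sqrt\delta$. Hence

$$\delta\ge\sqrt\delta\,\Big(\mathsf E_v\max_j\omega_{qj}(v)-\sqrt\delta\Big),\qquad\text{so}\qquad\mathsf E_v\max_j\omega_{qj}(v)\le2\sqrt\delta .$$

Next, $f(u)=\min(\ell,|\Lambda_q(u)|)$ has mean at most one and variance at most $\ell$. It satisfies $\sum_j\omega_{qj}(v)\le\bar f(v)$.

For $0<\zeta<1$, call $v$ *typical* if every $q$ has $\max_j\omega_{qj}(v)\le\zeta$ and $\sum_j\omega_{qj}(v)\le1+\zeta$. By Markov's inequality, Chebyshev's inequality, and Lemma 7, the fraction of atypical vertices is at most

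$$n\Big(\frac{2\sqrt\delta}\zeta+\frac\ell{r\zeta^2}\Big).\tag{7}$$

For typical $v$, the sets $J_q$ fail to be pairwise disjoint with probability at most $n^2\zeta$. By Le Cam's inequality [10], $|J_q|$ is within total variation distance $\sum_j\omega_{qj}^2\le2\zeta$ of a Poisson variable with the same mean. By monotonicity of $\Phi$, we may raise this mean to $1+\zeta$. Lowering it to one then costs at most $\zeta$ in total variation.

By Lemma 8(b), the average served fraction in the copies of a typical $v$ is at most

$$\gamma_B+(2B+3)/k+(n^2+3n)\zeta .$$

Choose $k$ large, then $\zeta$ small, then $\delta$ small, which fixes $\ell$, and finally $r$ large. The error terms, including (7), then total at most $\varepsilon$. □

## 6. CONCLUSIONS

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold of the log version without caps is $\gamma\approx0.4846$. The constant combines two kinds of competition: between the rewrites of a query for its impressions, and between queries for an ad's budget.

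Three cases lie outside our results. The first is small caps $D(w)$. The second is several distinct ads per impression together with arbitrary impression-dependent benefits. The third is the threshold for a static market, to which our reduction does not apply.

## APPENDIX

## A. MANY SLOTS, WITH DISJOINT SEGMENTS

In the *segment version* there are no caps. The traffic of query $q$ is divided into segments $\sigma$, each with a volume $T_\sigma$ and a set $A_\sigma$ of eligible ads. The sets $A_\sigma$ of one query are disjoint. An impression of $a$ for $q$ earns $\beta_q(a)\ge0$ and costs $\kappa_q(a)>0$.

Each page has $d$ slots. The allocator chooses real numbers $z_{qa}\in[0,T_\sigma]$ for $a\in A_\sigma\cap\Gamma(S_q)$, subject to

$$\sum_{a\in A_\sigma}z_{qa}\le dT_\sigma,\qquad\sum_q\kappa_q(a)z_{qa}\le L(a).$$

With one segment per query and unit costs, this is the fractional weighted version of [11]. Days with separate daily budgets also fit, by making one copy of each ad per day.

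Put $u_{qa}=\min(T_\sigma,L(a)/\kappa_q(a))$, and discard pairs with $u_{qa}=0$. The instance is *$B$-spread* if $\kappa_q(a)u_{qa}\le L(a)/B$ for all pairs. Every instance is $1$-spread. We rescale the costs so that $L(a)=B$.

**The relaxation.** Fix a small $\varepsilon>0$. Within a segment of $q$, write $c=dT_\sigma$ and $\mathcal P=\{z:0\le z\le u,\ \|z\|_1\le c\}$. For each $H\subseteq\Gamma(q)$ with $|H|\le\varepsilon^{-2}$, introduce nonnegative numbers $\pi_H$ and $x^H_w$, and nonnegative vectors $z^{H,w}$ supported on $A_\sigma\cap\Gamma(w)$. Require

$$\sum_H\pi_H=1,\qquad\sum_Hx^H_w\le x_{qw},\qquad z^{H,w}\le x^H_wu,\qquad\sum_wz^{H,w}\in\pi_H\mathcal P,$$

$$x^H_w=\pi_H\quad(w\in H),\qquad\|z^{H,w}\|_1\le\varepsilon^2c\,x^H_w\quad(w\notin H).$$

Put $\bar z=\sum_{H,w}z^{H,w}$. Globally, require $\sum_wx_{qw}\le K$ and $\sum_q\kappa_q(a)\bar z_{qa}\le B$, and maximize $\sum\beta_q(a)\bar z_{qa}$.

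The value satisfies $\mathrm{LP}\ge\mathrm{OPT}$. Indeed, attribute each ad in an optimal allocation to one rewrite that reaches it, and let $H$ consist of the rewrites that carry more than $\varepsilon^2c$ in the segment.

> **Algorithm SEGMENT-TABLE**
>
> Solve the relaxation.
>
> For each query $q$, make $K$ independent draws. Each draw is $w$ with probability $x_{qw}/K$, and is empty with the remaining probability.
>
> Return the drawn rewrites.

For the analysis, a draw of $w$ *supplies* a segment with the vector $o^{H,w}=z^{H,w}/x^H_w$ with probability $x^H_w/x_{qw}$, and otherwise supplies zero. Let $Y$ be the total supply of the segment.

We compare $Y$ with an ideal random vector $O$. Choose $H$ according to $\pi$. Then choose a random vertex of $\mathcal P$ with mean $\sum_wz^{H,w}/\pi_H$. At most one coordinate of this vertex lies strictly between its bounds. If that coordinate is below $m_a=\min(u_a,\varepsilon^2c)$, round it to $0$ or $m_a$, preserving its mean. The result satisfies

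$$\mathsf EO=\bar z,\qquad O_a\in\{0\}\cup[m_a,u_a],\qquad\|O\|_1\le(1+\varepsilon^2)c .$$

Let $\bar O$ be the average of $P(1)$ independent copies of $O$, or zero if there are none.

**LEMMA 10.** *Let each $\varphi_a$ be concave, non-decreasing, and $\beta_q(a)$-Lipschitz on $[0,u_a]$, with $\varphi_a(0)=0$. Put $G(Y)=\max\{\sum_a\varphi_a(z_a):z\in\mathcal P,\ z\le Y\}$. Then*

$$\mathsf EG(Y)\ge\sum_a\mathsf E\varphi_a(\bar O_a)-3\varepsilon\sum_a\beta_q(a)\bar z_a .$$

PROOF. Let $\tau_a(\lambda)$ be the length of the interval on which $\varphi_a'>\lambda$. Then $\varphi_a(s)=\int_0^\infty\min(s,\tau_a)\,d\lambda$. Filling the capacity in order of decreasing slope gives

$$G(Y)=\int_0^\infty\min\Big(c,\sum_a\min(Y_a,\tau_a)\Big)d\lambda .$$

So $G$ has diminishing returns, and its expectation is concave in the number of draws. It therefore suffices to prove the bound with $P(K)$ draws. Each $o^{H,w}$ is then supplied an independent $P(x^H_w)$ number of times.

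Fix $\lambda$ and discard the ads with $\tau_a=0$. All remaining ads have $\beta_q(a)>\lambda$, and all norms below are taken over them.

Define $h$ by $h(0)=0$, with slope one up to $(1-\varepsilon)c$, slope decreasing linearly to zero at $c$, and slope zero afterwards. Then $h\le\min(c,\cdot)$. The function $g(Y)=h(\sum_a\min(Y_a,\tau_a))$ is concave, non-decreasing, and has diminishing returns.

Fix any vector $Y\ge0$, and write $\Delta(v)=g(Y+v)-g(Y)$. We claim that

$$\sum_{H,w}x^H_w\Delta(o^{H,w})\ge\mathsf E\Delta(O)-\varepsilon\|\bar z\|_1.\tag{8}$$

Given $H$, split $O=\sum_wO^w$ by assigning coordinate $a$ to $w$ with probability proportional to $z^{H,w}_a$. Then $\pi_H\mathsf E[O^w\mid H]=z^{H,w}$ and $\Delta(O)\le\sum_w\Delta(O^w)$. So it suffices to show that

$$x^H_w\Delta(o^{H,w})\ge\pi_H\mathsf E[\Delta(O^w)\mid H]-\varepsilon\|z^{H,w}\|_1 .$$

For $w\in H$ this is Jensen's inequality. For $w\notin H$, let $\psi_a(s)=\min(s,(\tau_a-Y_a)^+)$, and let $h'$ be the slope of $h$ at $\sum_a\min(Y_a,\tau_a)$. Since $\|o^{H,w}\|_1\le\varepsilon^2c$,

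$$\Delta(o^{H,w})\ge h'\sum_a\psi_a(o^{H,w}_a)-\varepsilon\|o^{H,w}\|_1,\qquad\Delta(O^w)\le h'\sum_a\psi_a(O^w_a).$$

The ratio $\psi_a(s)/s$ is non-increasing. We have $o^{H,w}_a\le m_a$, while every nonzero $O^w_a$ is at least $m_a$. Hence

$$x^H_w\,\psi_a(o^{H,w}_a)\ge z^{H,w}_a\,\frac{\psi_a(m_a)}{m_a}\ge\pi_H\mathsf E[\psi_a(O^w_a)\mid H],$$

which proves (8).

We now use the standard Poisson interpolation. Let $Y_t$ be the sum of $P(tx^H_w)$ copies of each $o^{H,w}$ and $P(1-t)$ independent copies of $O$. By (8), $\frac d{dt}\mathsf Eg(Y_t)\ge-\varepsilon\|\bar z\|_1$. Also $Y_0\ge\bar O$, and $h(s)\ge(1-2\varepsilon)s$ for $s\le(1+\varepsilon^2)c$. Therefore

$$\mathsf Eg(Y_1)\ge\sum_a\mathsf E\min(\bar O_a,\tau_a)-3\varepsilon\|\bar z\|_1 .$$

Integrating over $\lambda$ completes the proof. □

**LEMMA 11.** *Let $Z$ be the average of $P(1)$ independent copies of a $[0,1]$-valued variable of mean $y$, or zero if there are none. Then $\mathsf E\min(\tau,Z)\ge\mathsf E\min(\tau,C_y)$ for all $\tau\ge0$.*

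PROOF. By Jensen's inequality, we may assume that the variables are Bernoulli. Let $Z_s=M/N$, where $M=P(s)$, $N=M+P(1-s)$, and $0/0=0$. Then $Z$ has the law of $Z_y$. We show that $\mathsf E\min(\tau,Z_s+C_{y-s})$ is non-decreasing in $s\in[0,y]$.

Differentiate, and condition on $C_{y-s}$. With $\tau'=(\tau-C_{y-s})^+$, identity (1) expresses the derivative as the expectation of

$$\int_0^{\tau'}\Big(\Pr\Big[u<\tfrac1{N+1},\ \tfrac M{N+1}\le\tau'-u\Big]-\Pr\Big[u<\tfrac1{N+1}\Big]\Pr[Z_s\le\tau'-u]\Big)du .$$

It thus suffices to prove, for integers $n\ge0$ and reals $\theta\ge0$, that

$$\Pr[N\le n,\ M>\theta(N+1)]\le\Pr[N\le n]\,\Pr[M>\theta N].\tag{9}$$

For $n=0$ the left side is zero, so let $n\ge1$. Put $p_j=\Pr[N=j]$ and $F=\Pr[N\le n]$. Put $g_j=\Pr[\mathrm{Bin}(j,s)>\theta(j+1)]$ for $j\le n$, with $g_{n+1}=0$ and $g^*=\max_jg_j$.

The left side of (9) is $E=\sum_jp_jg_j$. Since $g_0=0$, we have $E\le(1-1/e)Fg^*$. For $1\le j\le n+1$, we have $\Pr[M>\theta N\mid N=j]\ge\max(g_j,g_{j-1})$. Hence

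$$\Pr[M>\theta N]-E\ge\sum_{j=1}^{n+1}p_j(g_{j-1}-g_j)^+\ge p_{n+1}g^* .$$

Finally, $1-F\le\frac32p_{n+1}$ and $\frac32(1-1/e)<1$. Thus

$$(1-F)E\le Fp_{n+1}g^*\le F\big(\Pr[M>\theta N]-E\big),$$

which is (9). □

**THEOREM 12.** *Fix an integer $B\ge1$ and a small $\varepsilon>0$. On $B$-spread instances of the segment version, with arbitrary $K$ and $d$, SEGMENT-TABLE runs in polynomial time and has expected value at least $(\gamma_B-3\varepsilon)\mathrm{OPT}$. A ratio of $\gamma_B+\varepsilon$ is NP-hard on such instances, already for $d=1$.*

PROOF. Suppose that the queries make amounts $z_{qa}$ available to ad $a$. Spending its budget in order of benefit per unit cost earns

$$R_a(z)=\int_0^\infty\min\Big(B,\sum_{q:\,\beta_q(a)>\lambda\kappa_q(a)}\kappa_q(a)z_{qa}\Big)d\lambda .$$

First give every segment an independent copy of its ideal vector $\bar O$. Each $\kappa_q(a)O_{qa}$ lies in $[0,1]$. By (1) and Lemma 11, we may replace the summands, one at a time, by independent variables $C_{\kappa_q(a)\bar z_{qa}}$ without increasing the expectation. Their sum is $C_y$, where $y\le B$ is the sum of their indices. Lemma 1 gives $\sum_a\mathsf ER_a\ge\gamma_B\mathrm{LP}$.

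Next replace the ideal vectors by feasible ones, one query at a time. When $q$ is treated, let $\varphi_a(s)$ be the expected increase in $R_a$ as $z_{qa}$ rises from $0$ to $s$. The expectation is over the current vectors of the other queries. In each segment of $q$, use a maximizer in the definition of $G(Y)$.

This choice depends only on the draws and supplies of $q$, so the queries remain independent. The segments of $q$ have disjoint ads, so their contributions add. By Lemma 10, all the replacements together lose at most $3\varepsilon\,\mathrm{LP}$. The final vectors respect the slot constraints and use only ads reached by the drawn rewrites. This proves the guarantee.

For hardness, regard each impression in Theorem 9 as a segment of volume one, whose eligible ads are those with benefit one. With $d=1$ and unit costs, this is a $B$-spread instance with disjoint segments. The allocator solves a bipartite $b$-matching problem, so its fractional and integral optima agree. □
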